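\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\title[An elementary proof of $L^p$ approximation]{An elementary proof of $L^p$ approximation for infinite dimensional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathfrak X}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\Span}{span}

\keywords{Neural networks, global universal approximation, Fr\'echet space, Radon measure, trigonometric polynomials}

\begin{document}

\begin{abstract}
Galimberti has shown that one-layer neural networks on a Fr\'echet space, with a bounded separating activation function, are dense in $L^p(\mu)$ for all Radon probability measures $\mu$ and all $1\le p<\infty$. We give a direct proof of this theorem in about one page. The indicator of a Borel set is approximated by $e^{-f}$, where $f$ is an explicit nonnegative trigonometric polynomial. The proof needs no $L^p$ duality, no uniqueness theorem for measures, and no form of the Stone--Weierstrass theorem. It also removes the continuity and $\sigma$-compactness assumptions from the finite-parameter and quasi-Polish versions of the result.
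\end{abstract}
\maketitle

\section{Introduction}

Let $s:\R\to\R$ be a continuous sigmoid. By the universal approximation theorem \cite{Cybenko,HSW}, linear combinations of the neurons
\[
x\longmapsto s(a^\top x+b),\qquad a\in\R^n,\ b\in\R,
\]
approximate each continuous function on $\R^n$ uniformly on compact sets. Hornik \cite{Hornik} proved that they are also dense in $L^p(\mu)$, $1\le p<\infty$, for every finite Borel measure $\mu$, whether or not its support is compact.

Galimberti \cite[Theorem 2.2]{GalimbertiLp} extended this global statement to Radon probability measures on a Fr\'echet space $\X$. His neurons, which come from \cite{BDG}, have the form
\[
x\longmapsto\langle\ell,\sigma(Ax+b)\rangle,
\]
with an activation function $\sigma:\X\to\X$. His proof is by contradiction. The Hahn--Banach theorem and the description of the dual of $L^p(\mu)$ produce a nonzero signed measure that vanishes on half-spaces. Its positive and negative parts are shown to be Radon and to have the same Fourier transform. Two results quoted from \cite[Lemma 7.13.5]{Bogachev} then finish the argument: the Fourier transform determines a measure on the cylindrical $\sigma$-algebra, and a Radon measure is determined by its restriction to that $\sigma$-algebra.

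The purpose of this note is to prove the same theorem without these tools. Networks approximate step functions of one linear functional, hence cosines, hence $e^{-f}$ for every trigonometric polynomial $f$. Given disjoint compact sets $K$ and $L$, two finite subcovers provide functionals $\gamma_i$ and points $y_j$ for which
\begin{equation}\label{eq:formula}
\exp\Bigl(-2^n\sum_{j=1}^m\prod_{i=1}^d\cos^{2n}\gamma_i(x-y_j)\Bigr)
\end{equation}
tends to $1$ on $K$ and to $0$ on $L$ as $n\to\infty$. These functions lie between $0$ and $1$ on the whole space, so the definition of a Radon measure completes the proof. The finite dimensional theorem is not assumed, and the dimension of $\X$ plays no role.

\medskip
{\bf Related literature:} Universality proofs mostly follow one of two routes. The duality route of Cybenko \cite{Cybenko} and Hornik \cite{Hornik} rests on Fourier uniqueness. It is the one taken in \cite{GalimbertiLp}, which contains the only earlier proof of Theorem~\ref{thm:main} known to us. Arandjelovi\'c and Schmock \cite[Theorem 2.16]{AS} also use duality, to extend Hornik's theorem to Orlicz hearts.

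The second route, that of Hornik, Stinchcombe and White \cite{HSW}, rests on the Stone--Weierstrass theorem. To reach $L^p(\mu)$ along it one must also pass from measurable to continuous targets and control the network outside a compact set. Cuchiero, Schmocker and Teichmann \cite{CST} obtain global approximation from a weighted Stone--Weierstrass theorem. Baghbanbashi and Ghorbanalizadeh \cite{BG} combine both routes with the theorems of Lusin and Tietze, and obtain $L^p$ density on topological vector spaces for continuous squashing functions and compactly supported measures. For uniform approximation on compact subsets of infinite dimensional spaces, see also \cite{BDG,BX,Ismailov} and the constructive approach of \cite{Sonoda}.

The individual devices in our proof are known. Rescaling a sigmoid to obtain step functions, and then cosines, goes back to \cite{Cybenko,HSW}, and the product formula for cosines is used for the same purpose in \cite{HSW}. Our rank-one operators do the job of the lemma in \cite{BDG} on solving $\gamma=\psi\circ A$. High powers of a trigonometric polynomial that exceeds $1$ only near a given point occur in Lebesgue's proof of the completeness of the trigonometric system; see \cite[Chapter I, \S6]{Zygmund}. The closest precedent for \eqref{eq:formula} is the proof of the Stone--Weierstrass theorem by Brosowski and Deutsch \cite{BD}, who, building on Kuhn \cite{Kuhn}, separate closed sets by means of two finite covers and functions of the form $(1-g^n)^{k^n}$. Monico \cite{Monico} also uses two finite covers, in an elementary universality proof on compact subsets of $\R^n$ that needs three hidden layers. Our contribution is to combine these devices in the single formula \eqref{eq:formula}, which handles the passage from one variable to many, the measurable target and the tail of the measure at once.

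\medskip
{\bf Outline:} Section~\ref{sec:main} states and proves the theorem. Sections~\ref{sec:finite} and \ref{sec:qp} record two by-products, on networks with finitely many parameters and on quasi-Polish domains. The Appendix states the three textbook facts that the proof uses.

\section{A direct proof of the approximation result}\label{sec:main}

Throughout this section $\X$ is a real Fr\'echet space, $\X'$ is its topological dual, and $\mathcal L(\X)$ is the space of continuous linear operators on $\X$. A Borel probability measure $\mu$ is \emph{Radon} if $\mu(B)=\sup\{\mu(K);\ K\subset B\text{ compact}\}$ for all Borel sets $B$. We write $I_B$ for the indicator of $B$.

Fix a Borel map $\sigma:\X\to\X$. The \emph{neurons} and the space of networks are
\[
\mathcal N_{\ell,A,b}(x):=\langle\ell,\sigma(Ax+b)\rangle,\qquad
\mathfrak N(\sigma):=\Span\{\mathcal N_{\ell,A,b};\ \ell\in\X',\ A\in\mathcal L(\X),\ b\in\X\}.
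\]
We call $\sigma$ \emph{von Neumann-bounded} if every continuous seminorm is bounded on $\sigma(\X)$. Since $\abs{\ell}$ is such a seminorm, every network is then a bounded Borel function.

\begin{definition}[\cite{BDG}]
The map $\sigma$ has the separating property if, for some $\psi\in\X'\setminus\{0\}$ and $u_+,u_-,u_0\in\X$,
\[
\lim_{\lambda\to\infty}\sigma(\lambda x)=
\begin{cases}
u_+&\text{when }\langle\psi,x\rangle>0,\\
u_-&\text{when }\langle\psi,x\rangle<0,\\
u_0&\text{when }\langle\psi,x\rangle=0,
\end{cases}
\]
and moreover $u_+\notin\Span\{u_0,u_-\}$ or $u_-\notin\Span\{u_0,u_+\}$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.2]{GalimbertiLp}}]\label{thm:main}
Suppose that $\sigma:\X\to\X$ is Borel, is von Neumann-bounded and has the separating property. Then $\mathfrak N(\sigma)$ is dense in $L^p(\mu)$ for every Radon probability measure $\mu$ on $\X$ and every $1\le p<\infty$.
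\end{theorem}

\begin{proof}
Let $W$ be the closure of $\mathfrak N(\sigma)$ in $L^p(\mu)$. It is a vector space and, by dominated convergence, it is stable under pointwise limits of uniformly bounded sequences. As simple functions are dense in $L^p(\mu)$, it suffices to prove that $I_B\in W$ for each Borel set $B$.

\smallskip
\emph{Step 1: trigonometric polynomials and their exponentials.} The separating property implies $u_+\ne u_-$. Choose $\ell\in\X'$ with $\langle\ell,u_+-u_-\rangle=1$ and $z\in\X$ with $\langle\psi,z\rangle>0$. Then
\[
s(t):=\langle\ell,\sigma(tz)\rangle,\qquad t\in\R,
\]
is bounded and Borel, and its limits at infinity satisfy $s(+\infty)-s(-\infty)=1$. Let $\mathcal A$ be the vector space of functions $a=\gamma+r$ with $\gamma\in\X'$ and $r\in\R$. For such $a$, the function $s(a)$ is a neuron: take $Ax=\gamma(x)z$ and $b=rz$.

For $a\in\mathcal A$ and real $\alpha<\beta$ we have, pointwise and boundedly as $n\to\infty$,
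\begin{gather*}
s\bigl(n^2(a-\alpha)+n\bigr)-s\bigl(n^2(a-\beta)+n\bigr)\longrightarrow I_{\{\alpha\le a<\beta\}},\\
\sum_{\abs{k}\le n^2}\cos(k/n)\,I_{\{k/n\le a<(k+1)/n\}}\longrightarrow\cos a .
\end{gather*}
The first limit puts these indicators in $W$, and the second then gives
\[
T:=\Span\{\cos a;\ a\in\mathcal A\}\subset W.
\]
The space $T$ contains $1$ and is closed under products, because $2\cos a\cos a'=\cos(a+a')+\cos(a-a')$. Each $f\in T$ is bounded, so the series $\sum_k(-f)^k/k!$, whose terms are in $T$, converges uniformly on $\X$. Hence
\begin{equation}\label{eq:exp}
e^{-f}\in W\qquad\text{for all }f\in T.
\end{equation}

\smallskip
\emph{Step 2: indicators.} Let $B$ be a Borel set and $\delta>0$. Since $\mu$ is Radon, there are compact sets $K\subset B$ and $L\subset\X\setminus B$ with $\mu(K\cup L)>1-\delta$.

If $x\ne y$, then $\gamma(x)-\gamma(y)=\pi/2$ for some $\gamma\in\X'$. Thus the open sets
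\[
\bigl\{(x,y);\ \cos^2(\gamma(x)-\gamma(y))<1/2\bigr\},\qquad\gamma\in\X',
\]
cover the compact set $K\times L$. Let $\gamma_1,\dots,\gamma_d$ give a finite subcover, and set
\[
q(x,y):=2\prod_{i=1}^d\cos^2\bigl(\gamma_i(x)-\gamma_i(y)\bigr),\qquad x,y\in\X.
\]
Then $q\ge0$ everywhere and $q<1$ on $K\times L$. Also, $q(\cdot,y)\in T$ and $q(y,y)=2$ for every $y$. In particular the open sets $\{x;\ q(x,y)>1\}$, $y\in L$, cover $L$. Let $y_1,\dots,y_m\in L$ give a finite subcover, and set
\[
f_n:=\sum_{j=1}^m q(\cdot,y_j)^n\in T.
\]
(Empty products are $1$ and empty sums are $0$.) At a point of $K$ every summand tends to $0$. At a point of $L$ some summand tends to $\infty$. Therefore $e^{-f_n}\to I_B$ on $K\cup L$. Since $0\le e^{-f_n}\le1$ on all of $\X$, dominated convergence yields
\[
\limsup_{n\to\infty}\int_\X\abs{e^{-f_n}-I_B}^p\,d\mu\le\mu\bigl(\X\setminus(K\cup L)\bigr)<\delta .
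\]
By \eqref{eq:exp}, $e^{-f_n}\in W$. As $\delta$ was arbitrary and $W$ is closed, $I_B\in W$.
\end{proof}

\begin{remark}
Of the separating property we used only that $\sigma$ has different limits at the two ends of one line through the origin. Completeness and metrizability of $\X$ were not used either: any real topological vector space whose dual separates points will do.
\end{remark}

The same argument gives a statement with no linear structure on the domain.

\begin{proposition}\label{prop:scalar}
Let $\Gamma$ be a vector space of continuous real functions that separates the points of a topological space $\Omega$. Let $s:\R\to\R$ be bounded and Borel, with distinct limits at $+\infty$ and $-\infty$. Then $\Span\{s(\gamma+r);\ \gamma\in\Gamma,\ r\in\R\}$ is dense in $L^p(\mu)$ for every Radon probability measure $\mu$ on $\Omega$ and every $1\le p<\infty$.
\end{proposition}

\begin{proof}
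Multiply $s$ by a constant so that $s(+\infty)-s(-\infty)=1$, and let $W$ be the closure of the span. Once $s(a)\in W$ is known for all $a\in\mathcal A$, the proof above uses only that $\X'$ is a vector space of continuous functions separating points. It therefore applies word for word with $\Omega$ and $\Gamma$ in place of $\X$ and $\X'$.
\end{proof}

\section{Finite-dimensional approximation}\label{sec:finite}

Now let $\X$ be a real Banach space with a Schauder basis $(e_k)_{k\in\N}$, continuous coordinate functionals $\beta_k$, and projections $\Pi_Nx=\sum_{k\le N}\beta_k(x)e_k$. Let $\mathfrak N_0(\sigma)$ be the span of those neurons for which
\begin{equation}\label{eq:finite}
\ell=\ell\circ\Pi_N,\qquad A=\Pi_NA\Pi_N,\qquad b=\Pi_Nb
\end{equation}
for some $N$, and hence for all larger $N$. Each such network is described by finitely many real numbers. The next result is \cite[Proposition 3.2]{GalimbertiLp} without the assumption that $\sigma$ is continuous.

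\begin{proposition}\label{prop:finite}
For $\sigma$, $\mu$ and $p$ as in Theorem~\ref{thm:main}, the space $\mathfrak N_0(\sigma)$ is dense in $L^p(\mu)$.
\end{proposition}

\begin{proof}
Since $\psi\ne0$ and $u_+\ne u_-$, there are indices $j,k$ with $\langle\psi,e_j\rangle\ne0$ and $\beta_k(u_+)\ne\beta_k(u_-)$. The bounded Borel function $s(t):=\beta_k(\sigma(te_j))$ then has distinct limits at $\pm\infty$. The space $\Gamma:=\Span\{\beta_i;\ i\in\N\}$ separates points. For $\gamma\in\Gamma$ and $r\in\R$, the function $s(\gamma+r)$ is the neuron with $\ell=\beta_k$, $Ax=\gamma(x)e_j$ and $b=re_j$, and these parameters satisfy \eqref{eq:finite} for large $N$. Apply Proposition~\ref{prop:scalar}.
\end{proof}

\section{Approximation on more general domains}\label{sec:qp}

As in \cite{GalimbertiQP,GalimbertiLp}, we call a topological space $\X$ \emph{quasi-Polish} if its points are separated by a sequence of continuous functions $h_i:\X\to[0,1/i]$. An input $x$ is passed to a network through $H(x):=(h_i(x))_{i\in\N}\in V$, where $V=\ell^2(\N)$ carries its canonical basis. The next result contains \cite[Propositions 4.3 and 4.4]{GalimbertiLp}. It assumes neither that $\X$ is $\sigma$-compact nor that the activation function is continuous.

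\begin{proposition}
Let $\mu$ be a Radon probability measure on a quasi-Polish space $\X$, and let $1\le p<\infty$. If $\sigma:V\to V$ is Borel and bounded and has the separating property, then $\{\mathcal N\circ H;\ \mathcal N\in\mathfrak N_0(\sigma)\}$ is dense in $L^p(\mu)$.
\end{proposition}

\begin{proof}
Take the function $s$ from the proof of Proposition~\ref{prop:finite}, applied to $V$. Since $\beta_i\circ H=h_i$, the space in the statement contains $s(\gamma+r)$ for all $\gamma\in\Gamma:=\Span\{h_i;\ i\in\N\}$ and $r\in\R$. As $\Gamma$ separates the points of $\X$, Proposition~\ref{prop:scalar} applies.
\end{proof}

\section{Appendix}

Apart from calculus and the compactness of a product of two compact sets, the proof of Theorem~\ref{thm:main} uses the following facts. In the last two, $\mu$ is a probability measure and $1\le p<\infty$.
\begin{enumerate}
\item For each nonzero vector $x$ in a Fr\'echet space $\X$ there is $\gamma\in\X'$ with $\gamma(x)\ne0$ \cite[Corollary to Theorem 3.4]{RudinFA}. This is the only use of the Hahn--Banach theorem.
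\item A uniformly bounded sequence of measurable functions that converges pointwise also converges in $L^p(\mu)$, by dominated convergence \cite[Theorem 1.34]{RudinRCA}.
\item Linear combinations of indicators of measurable sets are dense in $L^p(\mu)$ \cite[Theorem 3.13]{RudinRCA}.
\end{enumerate}

\end{document}
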